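# A CRITICAL FRICTION COEFFICIENT FOR SHAPE OPTIMIZATION IN THREE-DIMENSIONAL ISOTROPIC CONTACT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous (undiscretized) shape optimization problem for a homogeneous isotropic elastic body on a flat rigid foundation with local Coulomb friction. Poisson's ratio is $\nu\in(0,1/2)$, and the admissible contact surfaces form a $C^1$-compact family of graphs with slope at most $L$. Put $\mathcal F_c=\inf_{0<\ell\le L}(1-\nu+\ell^2)/(\nu\ell)$. For friction coefficients below $\mathcal F_c$, every design has an equilibrium, and optimal shapes exist within a compact class of equilibria containing all those with a locally bounded gap. Below a second explicit bound, always larger than $2$, this class consists of all equilibria. The value $\mathcal F_c$ cannot be improved in general. For every larger coefficient we construct an example in which a quadratic tracking functional has no minimizer. It has planar designs, a clamped top face, and fixed tractions belonging to $L^q$ for all $q<2$. The first existence result also holds for merely Lipschitz designs if $(1+\mathcal F)L$ is small, where $\mathcal F$ is the friction coefficient.

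**Key words.** shape optimization, contact problems, Coulomb friction, existence of optimal shapes, Cauchy transform

**AMS subject classifications.** 49Q10, 74M10, 74M15, 35J87

## 1. Introduction and preliminaries.

The first question about a shape optimization problem is whether it has a solution. For contact without friction or with given friction the theory is classical [8]. With Coulomb friction, passing to the limit along a minimizing sequence involves the product of the contact pressure and the slip. Both factors converge only weakly, and the state problem has no monotonicity to compensate for this.

Beremlijski, Haslinger, Kočvara, Kučera, and Outrata [3] formulated the three-dimensional problem for a body whose lower surface is the graph of the design variable. They assumed that the continuous problem has a minimizer, and analyzed a fixed discretization with small friction. The discrete planar problem is treated in [4], and regularized models in [11].

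For a fixed smooth body, equilibria exist for small friction, by the work of Nečas, Jarušek, and Haslinger [13] and of Eck and Jarušek (see [6]). In two dimensions, Ballard and Iurlano [2] removed the smallness assumption for isotropic materials. For anisotropic ones they found a critical coefficient, above which a steady sliding problem may have no solution. Their compactness argument is two-dimensional.

We study the continuous problem of [3] for a homogeneous isotropic material. For a slope bound $L>0$ and Poisson's ratio $\nu\in(0,1/2)$, put $\kappa=(1-2\nu)/2$ and

$$\mathcal F_c=\inf_{0<\ell\le L}\frac{1-\nu+\ell^2}{\nu\ell},\qquad \mathcal F_+=\min_{0\le\ell\le L}\frac{1-\nu+\ell^2}{\nu\ell+\kappa(1+\ell^2)} .\tag{1.1}$$

One has $2<\mathcal F_+<\mathcal F_c$. The first inequality holds because $1-\nu+\ell^2-2\nu\ell-2\kappa(1+\ell^2)=\nu(1-2\ell+2\ell^2)>0$. For $C^1$-compact families of designs and a friction coefficient $\mathcal F$ we prove the following.

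- If $\mathcal F<\mathcal F_+$, every design has an equilibrium and the graph of the control-to-state mapping is compact. Hence optimal shapes exist.
- If $\mathcal F<\mathcal F_c$, the graph has a compact subset which contains an equilibrium for every design, as well as all equilibria whose gap is locally bounded.
- If $\mathcal F>\mathcal F_c$, there are data for which no such subset exists and a quadratic cost functional has no minimizer.

In the model of [3], the contact conditions refer to the normal of the foundation and not to that of the body. The angle between the two normals is what makes $\mathcal F_c$ finite.

As in [2], we split the boundary compliance into a positive and a skew part. The vertical compliance under a sliding force has an even part, which is positive exactly when $\mathcal F<\mathcal F_c$. Its odd part may be much larger, but it is a Cauchy kernel. A maximum principle and an entropy estimate then prevent the pressure from concentrating. Above $\mathcal F_c$ the pressure can concentrate on exponentially thin strips, at the scale familiar from the work of Cioranescu and Murat [5].

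The paper is organized as follows. Section 2 formulates the problem, and section 3 reduces it locally to an integral relation in the plane. Section 4 contains the pressure estimate and the existence theorem. The counterexample is given in section 5.

We write $x=(x',x_3)$, $v_t=(v_1,v_2,0)$, and $a^-=\max(-a,0)$. The Hölder seminorm of exponent $1/2$ is $[\,\cdot\,]_{1/2}$. For a measure $\lambda\ge0$ we put $G\lambda(x)=\int|x-y|^{-1}d\lambda(y)$.

We use the following facts about Newtonian capacity [1]. Curves of finite length have capacity zero. A function in $H^1(\mathbb R^3)$ has Lebesgue points outside a set of capacity zero, and we always use this representative. It gives the trace on any Lipschitz surface, and an a.e. inequality between traces holds outside a set of capacity zero. A compactly supported measure $\lambda\ge0$ in $H^{-1}(\mathbb R^3)$ vanishes on sets of capacity zero and satisfies $\int G\lambda\,d\lambda<\infty$.

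## 2. Setting of the problem.

Let $\mathcal R=(0,l_1)\times(0,l_2)$, $\hat\Omega=\mathcal R\times(0,l_3)$, and $0<C_0<l_3$. The admissible set $U_{ad}$ is a nonempty subset of

$$U_L=\{\alpha\in C^{0,1}(\bar{\mathcal R})\mid 0\le\alpha\le C_0,\ |\nabla\alpha|\le L\}$$

which is closed under uniform convergence. Volume constraints are thus allowed. The body is $\Omega(\alpha)=\{x\in\hat\Omega\mid x_3>\alpha(x')\}$, and the foundation is $\{x_3\le0\}$.

Fix a nonempty union $\Sigma$ of closed faces of $\hat\Omega$ other than the bottom one. The body is clamped on $\Gamma_u(\alpha)=\Sigma\cap\partial\Omega(\alpha)$. The contact part $\Gamma_c(\alpha)$ is the graph of $\alpha$, and $\Gamma_p(\alpha)$ is the rest of the boundary.

The stress is $\sigma(u)=\mathsf C\nabla u$, where $\mathsf C$ is the isotropic elasticity tensor with Poisson's ratio $\nu$ and shear modulus normalized to $1$. Given $f\in L^2(\hat\Omega)^3$ and $P\in L^{4/3}(\partial\hat\Omega)^3$, set

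$$a_\alpha(u,v)=\int_{\Omega(\alpha)}\sigma(u):\nabla v,\qquad \mathcal L_\alpha(v)=\int_{\Omega(\alpha)}f\cdot v+\int_{\Gamma_p(\alpha)}P\cdot v .$$

Let $V(\alpha)=\{v\in H^1(\Omega(\alpha))^3\mid v=0\text{ on }\Gamma_u(\alpha)\}$ and $\hat v(x')=v(x',\alpha(x'))$. The extension, trace, and Korn constants are uniform over $U_L$; see [8, 14].

Denote by $\mathcal D(\alpha)$ the Lipschitz fields on $\mathbb R^3$ which vanish near $\Sigma$ and near the rim of $\Gamma_c(\alpha)$. The rim has capacity zero, so $\mathcal D(\alpha)$ is dense in $V(\alpha)$. Measures on $\mathcal R$ are identified with their lifts to $\Gamma_c(\alpha)$.

DEFINITION 2.1. *Let $\mathcal F>0$ and $\varepsilon\ge0$. A field $u\in V(\alpha)$ is an $\varepsilon$-state if there are a Radon measure $\lambda\ge0$ on $\mathcal R$ and a Borel field $s=(s_1,s_2,0)$, $|s|\le1$, such that*

$$a_\alpha(u,v)=\mathcal L_\alpha(v)+\int(e_3-\mathcal Fs)\cdot\hat v\,d\lambda\qquad\forall v\in\mathcal D(\alpha),\tag{2.1}$$

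$$\hat u_3+\alpha+\varepsilon\lambda\ge0\ \text{ a.e.},\qquad \hat u_3+\alpha+\varepsilon\lambda=0\ \text{ and }\ s\cdot\hat u_t=|\hat u_t|\quad\lambda\text{-a.e.}\tag{2.2}$$

*For $\varepsilon>0$ we require $\lambda\in L^2(\mathcal R)$. A $0$-state is called a state, and $\hat u_3+\alpha$ is its gap. An $\varepsilon$-state is regular if $\varepsilon>0$ or if its gap belongs to $L^\infty_{loc}(\mathcal R)$.*

Testing (2.1) with $|v|e_3$ gives

$$\int|\hat v|\,d\lambda\le C(1+\|u\|_{H^1})\|v\|_{H^1}.\tag{2.3}$$

Hence $\lambda$ vanishes on sets of capacity zero and (2.2) is meaningful. Moreover, (2.1) and (2.3) extend to all $v\in V(\alpha)$. By the Hahn–Banach theorem, the existence of $s$ is equivalent to the usual frictional variational inequality. States are therefore the weak solutions of [3], with the pressure written as a measure.

For $\varepsilon>0$ one has $\lambda=\varepsilon^{-1}(\hat u_3+\alpha)^-$, which is the penalty model of [6]. The next statement is standard.

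PROPOSITION 2.2. *For every $\alpha\in U_L$ and $\varepsilon>0$ there is an $\varepsilon$-state. All $\varepsilon$-states satisfy $\|u\|_{H^1}^2+\varepsilon\|\lambda\|_{L^2}^2\le C$, with $C$ independent of $\alpha$ and $\varepsilon\ge0$. The second term is omitted if $\varepsilon=0$.*

*Proof.* The choice $v=u$ yields

$$a_\alpha(u,u)+\int(\alpha+\mathcal F|\hat u_t|)\,d\lambda+\varepsilon\|\lambda\|_{L^2}^2=\mathcal L_\alpha(u),\tag{2.4}$$

which gives the bound. For $0\le g\in L^2(\mathcal R)$ let $u^g$ minimize

$$\tfrac12a_\alpha(v,v)-\mathcal L_\alpha(v)+\tfrac1{2\varepsilon}\|(\hat v_3+\alpha)^-\|^2_{L^2}+\mathcal F\int g|\hat v_t|\,dx'$$

over $V(\alpha)$. It depends continuously on $g$, and comparison with $v=0$ bounds it independently of $g$. Thus $g\mapsto\varepsilon^{-1}(\hat u^g_3+\alpha)^-$ has relatively compact range in $L^2(\mathcal R)$. Schauder's theorem gives a fixed point, and the optimality condition for $u^g$ provides $s$. ∎

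Let $\mathcal G$ be the set of pairs $(\alpha,u)$ with $\alpha\in U_{ad}$ and $u$ a state for $\alpha$. For $M>0$ let $\mathcal G_M\subset\mathcal G$ consist of the pairs whose gap is at most $M$ a.e.

We write $(\alpha_j,u_j)\to(\alpha,u)$ if $\alpha_j\to\alpha$ uniformly and the zero extensions of $u_j,\nabla u_j$ converge in $L^2(\hat\Omega)$ to those of $u,\nabla u$. This convergence is metrizable. Given a lower semicontinuous cost functional $J$ and a class $\mathcal G'\subset\mathcal G$, the *optimal shape design problem* is

$$(\mathbb P(\mathcal G'))\qquad\text{minimize }J(\alpha,u)\text{ over }(\alpha,u)\in\mathcal G'.$$

Since $u$ determines $\lambda$, the cost may depend on the pressure.

We call $U_{ad}$ *$\delta$-flat* if there is $r_0>0$ with the following property. For each $\alpha\in U_{ad}$ and each disc $B\subset\mathcal R$ of radius at most $r_0$, some $p\in\mathbb R^2$ with $|p|\le L$ satisfies $|\nabla\alpha-p|\le\delta$ a.e. in $B$. A compact subset of $C^1(\bar{\mathcal R})$ is $\delta$-flat for every $\delta>0$. Every $U_{ad}$ is $L$-flat.

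Finally, put

$$\mu=\min_{0\le\ell\le L}\frac{1-\nu+\ell^2-\mathcal F\nu\ell}{1+\ell^2}.\tag{2.5}$$

Then $\mathcal F<\mathcal F_c$ is equivalent to $\mu>0$, and $\mathcal F<\mathcal F_+$ to $\mu>\kappa\mathcal F$.

## 3. Integral form of the state problem.

Let $H$ be a half-space with inner unit normal $n$. Its Neumann matrix $N_0(x,y)$ is Mindlin's solution [12]. It is smooth in $\bar H\times\bar H$ off the diagonal, with $|\nabla^iN_0|\le C_i|x-y|^{-1-i}$. For $x,y\in\partial H$ and $e=(x-y)/|x-y|$, the Boussinesq–Cerruti formulas [10] give

$$N_0(x,y)=\frac{(1-\nu)I+\nu\,e\otimes e+\kappa\,(n\otimes e-e\otimes n)}{2\pi|x-y|}.\tag{3.1}$$

We first show that this kernel is stable under rough perturbations of the coefficients.

LEMMA 3.1. *Let $\mathsf B\in L^\infty(H)$ be a tensor field whose norm is sufficiently small in terms of $\nu$. There is a matrix $N(x,y)$, $x\in\bar H$, $y\in\partial H$, continuous for $x\ne y$, such that, with $C=C(\nu)$,*

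$$|N-N_0|(x,y)\le\frac{C\|\mathsf B\|_\infty}{|x-y|},\qquad |N(x,y)-N(z,y)|\le\frac{C|x-z|^{1/2}}{|z-y|^{3/2}}\ \text{ if }2|x-z|\le|z-y|.\tag{3.2}$$

*Suppose that $w\in H^1(H)^3$, a matrix field $g\in L^2\cap L^6(H)$, and a compactly supported vector measure $T$ on $\partial H$ satisfy*

$$\int_H(\mathsf C+\mathsf B)\nabla w:\nabla\varphi=\int\varphi\cdot dT+\int_Hg:\nabla\varphi\qquad\forall\varphi\in C_c^\infty(\bar H)^3.\tag{3.3}$$

*Then $w=\int N(\cdot,y)\,dT(y)+h$ a.e. in $H$, where $[h]_{1/2}\le C\|g\|_{L^6}$.*

*Proof.* Define $\Pi g=\nabla v$, where $v$ is the finite-energy solution of $\int\mathsf C\nabla v:\nabla\varphi=\int g:\nabla\varphi$. By Korn's inequality $\Pi$ is bounded on $L^2(H)$. Its kernel is $\nabla_x\nabla_yN_0$, so it is bounded on $L^q(H)$, $1<q<\infty$, by the Calderón–Zygmund theorem [15].

For $y\in\partial H$ put

$$\|g\|_y=\sup_{r>0}r^{3/2}\|g\|_{L^6(H\cap\{r<|x-y|<2r\})}.$$

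The operator $\Pi$ is bounded in this norm too. Indeed, the part of $g$ on $\{r/2<|x-y|<4r\}$ is handled by the $L^6$ bound. On the annulus of radius $r$, the image of the remaining part is at most $C\int(r+|x-y|)^{-3}|g|\,dx\le Cr^{-2}\|g\|_y$.

Consequently $I+\Pi\mathsf B$ is inverted by its Neumann series in $\|\cdot\|_y$, in $L^2\cap L^6$, and in $L^{5/4}+L^2$. Since $\|\nabla N_0(\cdot,y)\|_y\le C$, we may define $N$ by

$$\nabla N(\cdot,y)=(I+\Pi\mathsf B)^{-1}\nabla N_0(\cdot,y),\qquad N(x,y)\to0\ \text{ as }|x|\to\infty.$$

Then $\|\nabla(N-N_0)(\cdot,y)\|_y\le C\|\mathsf B\|_\infty$. Morrey's inequality on dyadic half-annuli gives (3.2). The map $y\mapsto\nabla N_0(\cdot,y)$ is bounded and continuous into $L^{5/4}+L^2$. The same is thus true for $\nabla N$, and with (3.2) this gives the continuity of $N$.

Finally, (3.3) says that $\nabla w=\int\nabla N_0(\cdot,y)\,dT(y)+\Pi(g-\mathsf B\nabla w)$. Solving in $L^{5/4}+L^2$, we obtain

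$$\nabla w=\int\nabla N(\cdot,y)\,dT(y)+(I+\Pi\mathsf B)^{-1}\Pi g .$$

The last term is bounded in $L^6$ by $C\|g\|_{L^6}$, and Morrey's inequality applies again. ∎

The properties of the pressure which we shall need are collected in the next definition.

DEFINITION 3.2. *Let $\Lambda\ge1$. A compactly supported measure $\lambda\ge0$ on $\mathbb R^2$ satisfies condition $(C_\Lambda)$ if $\lambda(\mathbb R^2)\le\Lambda$, $G\lambda<\infty$ $\lambda$-a.e., and there are Borel functions $g,b,h$ and a number $\varepsilon\ge0$ with the following properties.*

(a) *One has $\Lambda^{-1}\le g\le\Lambda$, $|b|\le\Lambda$, and $[h]_{1/2}\le\Lambda$. The kernel*

$$K(x,y)=\frac{g(x,y)}{|x-y|}+\frac{b(y)\cdot(x-y)}{|x-y|^2}$$

*satisfies the second estimate in (3.2) with $C=\Lambda$.*

(b) *The function $d=\int K(\cdot,y)\,d\lambda(y)+h$, defined where $G\lambda<\infty$, satisfies $d+\varepsilon\lambda\ge0$ a.e. and $d+\varepsilon\lambda=0$ $\lambda$-a.e. Here $\lambda\in L^2$ if $\varepsilon>0$.*

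(c) *Either $b=0$, or $d$ is essentially bounded from above.*

We work under one of two assumptions, in which $c=c(\nu)>0$ is a sufficiently small constant. The second implies the first.

(A1) $\mathcal F<\mathcal F_c$, and $U_{ad}$ is $\delta$-flat with $\delta=c\mu/(1+\mathcal F)$.

(A2) $\mathcal F<\mathcal F_+$, and $U_{ad}$ is $\delta$-flat with $\delta=c(\mu-\kappa\mathcal F)/(1+\mathcal F)$.

PROPOSITION 3.3. *Assume (A1). Let $B\Subset\mathcal R$ be a disc of radius at most $r_0$, and let $\chi\in C_c^\infty(B)$, $0\le\chi\le1$. There is $\Lambda$ such that, for every $\alpha\in U_{ad}$ and every regular $\varepsilon$-state, the measure $\chi\lambda$ satisfies $(C_\Lambda)$ after a linear change of variables with bi-Lipschitz constant at most $\sqrt{1+L^2}$. Under (A2) this holds for all $\varepsilon$-states.*

*Proof.* Take $p$ from the definition of flatness and extend $\alpha(x')-p\cdot x'$ from $B$ to a $\delta$-Lipschitz function $\zeta$ on $\mathbb R^2$. The shear $x\mapsto x-\zeta(x')e_3$ takes the graph of $\alpha$ over $B$ into the boundary of $H=\{x_3>p\cdot x'\}$. We leave the components of $u$ unchanged. Then $\mathsf C$ becomes $\mathsf C+\mathsf B$, with $\|\mathsf B\|_\infty\le C(\nu)\delta$. We identify $\partial H$ isometrically with $\mathbb R^2$.

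Let $\vartheta(x_3)$ be a smooth function which equals $1$ for $x_3\le(C_0+l_3)/2$ and vanishes near $l_3$. In the new variables, $w=\chi\vartheta u$ satisfies an identity of the form (3.3) with $T=(e_3-\mathcal Fs)\chi\lambda$. The other terms on its right-hand side are $\int f_0\cdot\varphi+\int g_0:\nabla\varphi$, where $f_0,g_0$ have uniformly bounded supports and

$$|f_0|\le C(|f|+|\nabla u|),\qquad |g_0|\le C|u|.$$

Using the Newtonian potential of the even reflection of $f_0$, we write these terms as $\int g_1:\nabla\varphi$. By Proposition 2.2, $g_1$ is uniformly bounded in $L^2\cap L^6$.

Apply Lemma 3.1 and average over small half-balls centered at a boundary point $x$ with $G(\chi\lambda)(x)<\infty$. The averages of $|\cdot-y|^{-1}$ are at most $C|x-y|^{-1}$, so dominated convergence applies. Both a.e. and $\chi\lambda$-a.e. we get

$$\chi(\hat u_3+\alpha)=\int K(\cdot,y)\chi(y)\,d\lambda(y)+h,\qquad K(x,y)=e_3\cdot N(x,y)(e_3-\mathcal Fs(y)),$$

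with $[h]_{1/2}\le C$. Thus (b) follows from (2.2), with $\varepsilon$ multiplied by the constant area factor. The bound on the mass and the finiteness of the potential follow from (2.3).

For a unit vector $e$ parallel to $\partial H$ put $\theta=e\cdot e_3$. By (3.1),

$$2\pi|x-y|\;e_3\cdot N_0(e_3-\mathcal Fs)=\big[1-\nu+\nu\theta^2-\nu\mathcal F\theta\,(e\cdot s)\big]-\kappa\mathcal F\,\big(n\times(s\times e_3)\big)\cdot e .\tag{3.4}$$

Here $|\theta|=\ell/\sqrt{1+\ell^2}$ for some $\ell\in[0,L]$, and $|e\cdot s|\le1/\sqrt{1+\ell^2}$. The bracket is therefore at least $\mu$.

Put $b=-(\kappa\mathcal F/2\pi)\,n\times(s\times e_3)$. This vector is parallel to $\partial H$ and depends only on $y$. By (3.2), $K$ has the form required in (a), with

$$g\ge\frac{\mu}{2\pi}-C(\nu)(1+\mathcal F)\delta\ge\frac\mu{4\pi}$$

if $c$ is small. Under (A2) we instead include the last term of (3.4) in $g$. Then $b=0$ and $g\ge(\mu-\kappa\mathcal F)/4\pi$.

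It remains to verify (c) for regular $\varepsilon$-states. For $\varepsilon=0$ it holds by definition. For $\varepsilon>0$ the trace theorem gives $\lambda\in L^4$. Hence $G(\chi\lambda)$ is bounded, and so is the compactly supported function $\chi(\hat u_3+\alpha)$. ∎

## 4. Pressure estimate and existence of optimal shapes.

In the first part of this section we identify $\mathbb R^2$ with $\mathbb C$, so that $b\cdot x/|x|^2=\operatorname{Re}(b/x)$. We start with a maximum principle. Its proof uses the classical calculus of Cauchy transforms; cf. [7].

LEMMA 4.1. *Let $\lambda\ge0$ be a compactly supported finite measure with $G\lambda<\infty$ $\lambda$-a.e. Let $\omega$ be a bounded complex Borel function, and put $\Phi(x)=\int\omega(y)(x-y)^{-1}d\lambda(y)$. Suppose that $\operatorname{Re}\Phi$ is essentially bounded from above and that $\operatorname{Re}\Phi\le A$ $\lambda$-a.e., where $A\ge0$. Then $\operatorname{Re}\Phi(x)\le A$ whenever $G\lambda(x)<\infty$.*

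*Proof.* By dominated convergence, each $x$ with $G\lambda(x)<\infty$ is a Lebesgue point of $\Phi$. Let a subscript $r$ denote convolution with a standard mollifier of radius $r$. For $m\in\mathbb N$ the functions $e^{m\Phi_r}$ are bounded uniformly in $r$, and

$$\bar\partial e^{m\Phi_r}=\pi m\,e^{m\Phi_r}(\omega\lambda)_r .$$

For a test function $\varphi$, the functions $(\varphi e^{m\Phi_r})_r$ converge boundedly to $\varphi e^{m\Phi}$ at all Lebesgue points, hence $\lambda$-a.e. Therefore $\bar\partial e^{m\Phi}=\pi m\,e^{m\Phi}\omega\lambda$.

Since $\Phi$ vanishes at infinity, Liouville's theorem gives

$$e^{m\Phi(x)}=1+m\int\frac{e^{m\Phi(y)}\omega(y)}{x-y}\,d\lambda(y)\quad\text{a.e.}$$

Thus $e^{m\operatorname{Re}\Phi}\le1+m\|\omega\|_\infty e^{mA}G\lambda$ a.e. Letting $m\to\infty$, we obtain $\operatorname{Re}\Phi\le A$ a.e., and then at all Lebesgue points. ∎

The next theorem is the main estimate. It says, uniformly, that the pressure has dimension larger than one. Its proof exploits the fact that a bounded field $b$ is nearly constant at most scales. The use of an entropy summed over scales is in the spirit of [9].

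THEOREM 4.2. *There are $\gamma>0$ and $C$, depending only on $\Lambda$, such that every measure satisfying $(C_\Lambda)$ obeys*

$$\int\log^+\lambda^*\,d\lambda\le C,\qquad\text{where }\ \lambda^*(x)=\sup_{0<r\le1}\frac{\lambda(B(x,r))}{r^{1+\gamma}} .\tag{4.1}$$

*Proof.* We may assume $\lambda\ne0$. For $0<r\le1$ put

$$\Theta_r(x)=r^{1/2}\Big(1+\int(r+|x-y|)^{-3/2}d\lambda(y)\Big).$$

Directly from this definition,

$$\lambda(B(x,8r))\le Cr\Theta_r(x),\qquad\Theta_{r/2}\le2\Theta_r,\qquad\Theta_r(y)\le\Big(1+\frac{|x-y|}r\Big)^{3/2}\Theta_r(x).\tag{4.2}$$

Let $\eta$ be the radial $1/r$-Lipschitz function equal to $1$ for $|x|\le3r$ and to $0$ for $|x|\ge4r$.

*Step 1: localization.* We claim that, for all $z$ and all $x$ with $G\lambda(x)<\infty$,

$$\int\eta(y-z)K(x,y)\,d\lambda(y)\le\eta(x-z)\,d(x)+C\Big(1+\frac\varepsilon r\Big)\Theta_r(z).\tag{4.3}$$

Write $d=d_1+d_2$ with $d_1=\int_{B(z,8r)}K(\cdot,y)\,d\lambda(y)$. On $B(z,4r)$, the oscillation of $d_2$ and the mean of $|d_1|$ are at most $C\Theta_r(z)$, by (a). By (b), the mean of $d$ on this disc is at least $-C(\varepsilon/r)\Theta_r(z)$. Hence $d_2\ge-C(1+\varepsilon/r)\Theta_r(z)$ there.

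The left-hand side of (4.3) equals

$$\eta(x-z)d_1(x)+\int_{B(z,8r)}\big(\eta(y-z)-\eta(x-z)\big)K(x,y)\,d\lambda(y).$$

The last integrand is bounded by $C/r$, which proves the claim.

*Step 2: an estimate over finitely many scales.* Let $m\in\mathbb N$, $\gamma\in(0,1]$, and $t=2^{-m}r$. Put

$$\psi=\frac1{\Theta_r+r^\gamma},\qquad Q(x)=\int\frac{\eta(x-y)}{|x-y|}\,d\lambda(y),\qquad Q_t(x)=\int_{B(x,r)}\frac{d\lambda(y)}{t+|x-y|}\le Q(x).$$

Let $k_\varrho$ be the centered Gaussian density with covariance $\varrho^2I$. Define

$$\lambda^\varrho=k_\varrho*\lambda,\qquad b^\varrho=\frac{k_\varrho*(b\lambda)}{\lambda^\varrho},\qquad E(\varrho)=\int|b^\varrho|^2\lambda^\varrho\,dx\in[0,\Lambda^3].$$

With $\tau=\sqrt{r^2-t^2}$ and $\tilde b=k_\tau*b^r$, expanding the square and using Jensen's inequality gives

$$E(t)-E(r)=\iint k_\tau(x-y)\,|b^t(y)-b^r(x)|^2\lambda^t(y)\,dy\,dx\ \ge\int|b^t-\tilde b|^2\lambda^t\,dy.\tag{4.4}$$

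We shall prove that

$$\int\psi Q_t\,d\lambda\le C\int\psi\Theta_r\,d\lambda+C4^m\big(E(t)-E(r)\big),\tag{4.5}$$

with $C$ independent of $r$, $m$, and $\gamma$. By (4.2), $|\nabla\psi|\le C\psi/r$, and $\psi$ has comparable values at points within distance $4r$. Moreover, convolution with $k_t$ increases $\Theta_r$ and $\psi\Theta_r$ by at most a constant factor. We distinguish three cases, with a constant $C_*\ge1$ fixed in the first one.

Suppose first that $\varepsilon>C_*r$. Then (4.3) with $x=z$ gives $\varepsilon\lambda\le CQ+C(\varepsilon/r)\Theta_r$ $\lambda$-a.e. Using $2\lambda(x)\lambda(y)\le\lambda(x)^2+\lambda(y)^2$, we get

$$\int\psi Q\,d\lambda\le Cr\int\psi\lambda^2dx\le\frac{Cr}\varepsilon\int\psi Q\,d\lambda+C\int\psi\Theta_r\,d\lambda .$$

These integrals are finite, and (4.5) follows for $C_*$ large enough.

Suppose next that $\varepsilon\le C_*r$ and $b=0$. Since $d\le0$ $\lambda$-a.e., (4.3) gives $Q\le C\Theta_r$ $\lambda$-a.e., and (4.5) follows again.

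In the remaining case, $\varepsilon\le C_*r$ and $d$ is essentially bounded from above. Fix $z$ with $G\lambda(z)<\infty$ and take

$$\omega(y)=\eta(y-z)\Big(b(y)+\Lambda^{-1}\frac{z-y}{|z-y|}\Big)$$

in Lemma 4.1. As $g\ge\Lambda^{-1}$, the function $\operatorname{Re}\Phi$ does not exceed the left-hand side of (4.3). The lemma therefore applies with $A=C\Theta_r(z)$. At the point $z$ it gives

$$\Lambda^{-1}Q(z)+\operatorname{Re}\int\frac{\eta(z-y)\,b(y)}{z-y}\,d\lambda(y)\le C\Theta_r(z).\tag{4.6}$$

The upper bound of $d$ does not enter this inequality.

Since (4.6) holds for a.e. $z$, we may convolve it with $k_t$, multiply by $\psi\lambda^t$, and integrate. The first term dominates a constant multiple of $\int\psi Q_t\,d\lambda$, as is seen by restricting both Gaussians to $B(0,t)$. Hence

$$\int\psi Q_t\,d\lambda\le C\int\psi\Theta_r\,d\lambda+C|I(b^t)|,$$

where

$$I(\beta)=\iint\eta(x-y)\frac{\psi(x)\beta(y)}{x-y}\,\lambda^t(x)\lambda^t(y)\,dx\,dy .$$

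We split $b^t=\tilde b+(b^t-\tilde b)$. Since $|\nabla\tilde b|\le C/r$,

$$|\psi(x)\tilde b(y)-\psi(y)\tilde b(x)|\le C\psi(x)\frac{|x-y|}r\qquad\text{for }|x-y|\le4r .$$

Antisymmetry of the kernel and (4.2) then give $|I(\tilde b)|\le C\int\psi\Theta_r\,d\lambda$.

The convolution of $\eta(x)/|x|$ with $k_t$ is at most $Ct^{-1}(1+|x|/r)^{-3/2}$. Integrating first in $x$, we find

$$|I(b^t-\tilde b)|\le C2^m\int|b^t-\tilde b|\,\psi\Theta_r\,\lambda^t\,dy .$$

Young's inequality, the bound $\psi\Theta_r\le1$, and (4.4) complete the proof of (4.5).

*Step 3: iteration.* Summation of geometric series gives

$$\sum_{i=1}^m\Theta_{2^{-i}r}\le C(\Theta_r+Q_t).$$

Take $\gamma=1/m$ and put

$$X_j=2^{\gamma j}\Theta_{2^{-j}},\qquad y_j=\int\frac{X_j}{1+X_j}\,d\lambda,\qquad Y_j=\int\log(1+X_j)\,d\lambda,$$

and $\Delta_j=E(2^{-j-m})-E(2^{-j})\ge0$. For $r=2^{-j}$ one has $\psi\Theta_{2^{-i}r}=2^{-\gamma i}X_{j+i}/(1+X_j)$, and $2^{\gamma i}\le2$ for $i\le m$. So (4.5) implies

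$$\sum_{i=1}^m\int\frac{X_{j+i}}{1+X_j}\,d\lambda\le C_1y_j+C_14^m\Delta_j ,$$

where $C_1$ does not depend on $m$.

Fix $m\ge2C_1$. From now on constants may depend on $m$. For each $j$, let $i=i(j)\in\{1,\dots,m\}$ be the index of the smallest summand. By concavity of the logarithm,

$$Y_{j+i}-Y_j\le\int\frac{X_{j+i}-X_j}{1+X_j}\,d\lambda\le-\tfrac12y_j+C\Delta_j .$$

Sum this inequality along the sequence $j_0=0$, $j_{n+1}=j_n+i(j_n)$. Since $Y_j\ge0$, $X_0\le1+\Lambda$, and $\sum_j\Delta_j\le m\Lambda^3$, we obtain $\sum_ny_{j_n}\le C$.

Let $\mathcal N(x)$ be the number of indices $n$ with $X_{j_n}(x)\ge1$. We have shown that $\int\mathcal N\,d\lambda\le C$. By (4.2), $X_{j+1}\le4X_j$. Going back from any index to the last $j_n$ with $X_{j_n}<1$, or to $0$ if there is none, we see that

$$\sup_jX_j\le(1+\Lambda)\,4^{m(\mathcal N+1)}.$$

Finally, $\lambda^*\le C\sup_jX_j$ by (4.2), and (4.1) follows. ∎

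We can now pass to the limit in the contact conditions.

PROPOSITION 4.3. *Assume (A1). Let $\alpha_j\in U_{ad}$, let $0\le\varepsilon_j\to0$, and let $u_j$ be regular $\varepsilon_j$-states for $\alpha_j$. Then a subsequence of $(\alpha_j,u_j)$ converges to an element of $\mathcal G$. Under (A2), regularity is not needed.*

*Proof.* Extend $u_j$ to a bounded sequence in $H^1(\mathbb R^3)^3$. By (2.3), the measures $\lambda_j$ are locally bounded. Along a subsequence, $\alpha_j\to\alpha\in U_{ad}$ uniformly and $u_j\rightharpoonup u$ in $H^1$. Also $\lambda_j\to\lambda$ and $s_j\lambda_j\to s\lambda$ vaguely on $\mathcal R$, with $|s|\le1$.

Then $u\in V(\alpha)$ and $\hat u_j\to\hat u$ in $L^2(\mathcal R)$. The traces on $\partial\hat\Omega$ converge weakly in $L^4$, so $\mathcal L_{\alpha_j}(u_j)\to\mathcal L_\alpha(u)$. Each $v\in\mathcal D(\alpha)$ belongs to $\mathcal D(\alpha_j)$ for large $j$, so the limit satisfies (2.1). Proposition 2.2 gives $\|(\hat u_{j,3}+\alpha_j)^-\|_{L^2}^2\le C\varepsilon_j$. Hence $\hat u_3+\alpha\ge0$ a.e., and therefore $\lambda$-a.e.

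The essential point is that

$$\liminf_j\int|\hat u_{j,t}|\,d\lambda_j\ge\int|\hat u_t|\,d\lambda .\tag{4.7}$$

Fix $m>0$ and put $v_j=\min(|u_{j,t}|,m)$ and $v=\min(|u_t|,m)$. By a partition of unity and monotone convergence, it suffices to show that

$$\int\chi v_j\,d\lambda_j\to\int\chi v\,d\lambda\tag{4.8}$$

for each $\chi$ as in Proposition 3.3.

Let $A>2$. By Theorem 4.2, $\chi\lambda_j=\lambda_j'+\lambda_j''$ with nonnegative summands such that $\lambda_j''$ has mass at most $C/\log A$, while $\lambda_j'$ gives mass at most $CA\varrho^{1+\gamma}$ to every ball of radius $\varrho\le1$ in $\mathbb R^3$.

Let $(v_j)_r$ be the mollification of $v_j$ in $\mathbb R^3$. At Lebesgue points,

$$|v_j-(v_j)_r|(x)\le C\int_{B(x,r)}\frac{|\nabla v_j(z)|}{|x-z|^2}\,dz .$$

Since $\int_{\mathbb R^3}|x-z|^{-2}|y-z|^{-2}dz=C/|x-y|$, the Cauchy–Schwarz inequality gives, for small $r$,

$$\int|v_j-(v_j)_r|\,d\lambda'_j\le C\Big(\iint_{|x-y|<2r}\frac{d\lambda_j'\,d\lambda_j'}{|x-y|}\Big)^{1/2}\le C(Ar^\gamma)^{1/2}.$$

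The integral with respect to $\lambda_j''$ is at most $Cm/\log A$. With $A=r^{-\gamma/2}$ we conclude that $\int\chi|v_j-(v_j)_r|\,d\lambda_j\to0$ as $r\to0$, uniformly in $j$.

For fixed $r$, $(v_j)_r\to v_r$ locally uniformly. Moreover, $v_r\to v$ boundedly $\lambda$-a.e. This proves (4.8) and hence (4.7).

Now use (2.4) for $u_j$, then (4.7), and then (2.1) with $v=u$:

$$\begin{aligned}\limsup_j a_{\alpha_j}(u_j,u_j)&\le\mathcal L_\alpha(u)-\int(\alpha+\mathcal F|\hat u_t|)\,d\lambda\\&=a_\alpha(u,u)-\int(\hat u_3+\alpha)\,d\lambda-\mathcal F\int(|\hat u_t|-s\cdot\hat u_t)\,d\lambda .\end{aligned}$$

Both integrands in the last line are nonnegative, whereas $a_\alpha(u,u)\le\liminf a_{\alpha_j}(u_j,u_j)$. Thus both integrals vanish, and $u$ is a state. The energies converge as well, so $a_{\alpha_j}(u_j-u,u_j-u)\to0$. The uniform Korn inequality and Rellich's theorem give $(\alpha_j,u_j)\to(\alpha,u)$. ∎

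THEOREM 4.4. *Assume (A1).*

(i) *There is a compact set $\mathcal G_*\subset\mathcal G$ which contains a state for every $\alpha\in U_{ad}$ and contains all states with locally bounded gap. Each $\mathcal G_M$ is compact.*

(ii) *For every lower semicontinuous $J$, problem $(\mathbb P(\mathcal G_*))$ has a solution. So does $(\mathbb P(\mathcal G_M))$ whenever $\mathcal G_M\neq\emptyset$.*

(iii) *If (A2) holds, then $\mathcal G$ itself is compact and $(\mathbb P(\mathcal G))$ has a solution.*

*Proof.* Let $\mathcal G_*$ be the set of all limits of sequences $(\alpha_j,u_j)$, where $\alpha_j\in U_{ad}$, $0\le\varepsilon_j\to0$, and $u_j$ is a regular $\varepsilon_j$-state. By Proposition 4.3, $\mathcal G_*\subset\mathcal G$. Constant sequences show that $\mathcal G_*$ contains the regular states. By Propositions 2.2 and 4.3, it contains a state for every design.

Given a sequence in $\mathcal G_*$, approximate its $j$th term within distance $1/j$ by a regular $\varepsilon_j$-state with $\varepsilon_j\le1/j$. Proposition 4.3 provides a subsequential limit, which lies in $\mathcal G_*$ by definition. Thus $\mathcal G_*$ is compact. Its subset $\mathcal G_M$ is closed, because gaps converge in $L^2(\mathcal R)$. Under (A2), Proposition 4.3 applies to every sequence in $\mathcal G$. The assertions about minimizers follow. ∎

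COROLLARY 4.5. *If $U_{ad}$ is compact in $C^1(\bar{\mathcal R})$, then (i) and (ii) hold for all $\mathcal F<\mathcal F_c$. Moreover, $\mathcal G$ is compact and $(\mathbb P(\mathcal G))$ is solvable for all $\mathcal F<\mathcal F_+$, in particular for $\mathcal F\le2$. For arbitrary $U_{ad}\subset U_L$, (i) and (ii) hold if $(1+\mathcal F)L\le c'$, where $c'>0$ depends only on $\nu$.*

*Proof.* The first two assertions are immediate. If $\mathcal FL\le1/2$, then $\mu\ge1/4$. Since $U_{ad}$ is $L$-flat, one may take $c'=\min(1/2,c/4)$. ∎

*Remark 4.6.* The computations in [3] use Bézier surfaces of fixed degree, which form a $C^1$-compact family, with $L=1/\sqrt2$, $\nu=0.277$, and $\mathcal F=0.3$. For these data $\mathcal F_+\approx2.30$ and $\mathcal F_c\approx6.24$. Theorem 4.4(iii) thus applies to the undiscretized state problem behind those computations.

## 5. Nonexistence of optimal shapes above the critical coefficient.

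In this section $\mathcal F>\mathcal F_c$. Choose $\ell=\tan\omega\in(0,L]$ with $\mathcal F\nu\ell>1-\nu+\ell^2$, and consider the planar designs $\alpha_\beta(x')=\beta+\ell x_1$. Put

$$\tau=(\cos\omega,0,\sin\omega),\qquad n=(-\sin\omega,0,\cos\omega),\qquad s(\phi)=(\cos\phi,\sin\phi,0).$$

We first construct exact solutions in a half-space, with contact on thin strips parallel to $\tau$. We then realize infinitely many of them with a single load.

### 5.1. A periodic solution.

In the half-space $z=n\cdot x>0$, consider a traction $T$ which depends only on $y=x_2$ and is $2\pi$-periodic, with mean $\langle T\rangle$. Let $W(y,z)$ be the periodic decaying solution of the Lamé system with traction $T-\langle T\rangle$. The Fourier transform of (3.1) gives its boundary values:

$$W=D\,\mathcal ST+\kappa(n\otimes e_2-e_2\otimes n)\,\partial^{-1}T,\qquad D=(1-\nu)I+\nu\,\tau\otimes\tau .\tag{5.1}$$

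Here $\mathcal S$ and $\partial^{-1}$ multiply the $m$th Fourier coefficient by $1/|m|$ and $1/(im)$, respectively, and annihilate constants. The kernel of $\mathcal S$ is $-\pi^{-1}\log|2\sin(y/2)|$, and that of $\partial^{-1}$ is bounded.

For $T=p\,(e_3-\mathcal Fs(\phi))$, formula (5.1) gives

$$W_3=-\mathcal S(A(\phi)p)-\partial^{-1}(B(\phi)p),\tag{5.2}$$

where

$$A(\phi)=\frac{\mathcal F\nu\ell\cos\phi-(1-\nu+\ell^2)}{1+\ell^2},\qquad B(\phi)=\kappa\mathcal F\cos\omega\,\sin\phi .$$

By the choice of $\ell$, $A(0)>0$. In mechanical terms, a concentrated sliding reaction pulls the surface toward the foundation. Put

$$\bar T=\frac{e_3-\mathcal Fe_1}{A(0)},\qquad C_2=2|\bar T|.$$

LEMMA 5.1. *Let $d>0$ and $\bar u\ge2C_2d$. For large $k$ put $w=e^{-dk/2}$ and $I=[-w,w]$. There are a periodic function $p\ge0$ in $L^{6/5}(-\pi,\pi)$, vanishing on $[-\pi,\pi]\setminus I$, and $\phi\in C(I)$ such that $T=p(e_3-\mathcal Fs(\phi))$ has the following properties as $k\to\infty$.*

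(i) *On $I$, the vector $\bar ue_1+W_t/k$ is a positive multiple of $s(\phi)$.*

(ii) *On $I$, $W_3$ equals a constant $W_*=-dk+O(1)$. On the whole boundary, $W_*\le W_3\le O(1)$.*

(iii) *One has $\langle T\rangle=\bar T+O(1/k)$, $\|T\|_{L^1}=O(1)$, and $|W|=O(k)$ on $I$.*

*Proof.* Let $\mathcal K$ be the set of odd $\phi\in C(I)$ with $|\phi|\le\phi_0$. The constant $\phi_0>0$ is small and independent of $k$; in particular, $A(\phi)\ge A(0)/2$. For $\phi\in\mathcal K$ put $\theta=\arctan(B(\phi)/A(\phi))$ on $I$ and $\theta=0$ on the rest of the period.

Let $\mathcal H$ be the conjugation operator on the circle $\zeta=e^{iy}$, and define

$$Z_0=\frac{1+\zeta}{(1-e^{iw}\zeta)^{1/2}(1-e^{-iw}\zeta)^{1/2}},\qquad Z=Z_0\,e^{i\theta-\mathcal H\theta}.$$

The function $Z_0$ is positive and even on $I$. For $w<|y|<\pi$ its argument is $(\pi/2)\operatorname{sign}y$. It belongs to the Hardy class of exponent $3/2$, and $\|Z_0\|_{L^{3/2}(I)}\le Cw^{-1/3}$.

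We use two classical facts [16]. First, $e^{i\theta-\mathcal H\theta}$ lies in the Hardy class of exponent $q$ if $q\|\theta\|_\infty<\pi/2$. Second, $\|\mathcal H\theta\|_{L^m}\le Cm\|\theta\|_{L^m}$ for $m\ge2$.

By the first fact with $q=6$, $Z$ lies in the Hardy class of exponent $6/5$. Its value at $\zeta=0$ is $1$, since $\theta$ is odd. By the second fact and the exponential series, $\int_Ie^{12|\mathcal H\theta|}dy\le Cw$ if $\phi_0$ is small.

Set $p=\operatorname{Re}Z/A(\phi)$ on $I$ and $p=0$ elsewhere. Then $p$ is even and nonnegative, $Ap=\operatorname{Re}Z$ on the whole circle, and

$$\langle Ap\rangle=1,\qquad\|p\|_{L^{6/5}}\le Cw^{-1/6}.\tag{5.3}$$

Since $Bp$ is odd, (5.2) gives $W_3'=\mathcal H(Ap)-Bp=\operatorname{Im}Z-Bp$. This vanishes on $I$ by the choice of $\theta$, and has the sign of $y$ for $w<|y|<\pi$. So $W_3$ is constant and minimal on $I$, and its maximum is $W_3(\pi)=O(1)$.

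For $y,y'\in I$, the kernel of $\mathcal S$ differs from $\pi^{-1}\log(1/w)$ by a function of $y'$ whose $L^6(I)$ norm is at most $Cw^{1/6}$. Hence (5.1) and (5.3) yield

$$W=dk\,D\langle T\rangle+O(1)\quad\text{on }I,\tag{5.4}$$

uniformly in $\phi\in\mathcal K$. The vector $D\langle T\rangle$ has length at most $C_2$. Its second component is $0$ by parity, and its third is $-\langle Ap\rangle=-1$. This proves (ii).

It also follows that $k\bar u+W_1\ge k\bar u/4$ on $I$ for large $k$. Therefore

$$\Psi(\phi)=\arctan\frac{W_2}{k\bar u+W_1}$$

is of order $1/k$. It is odd, because $W_1$ is even and $W_2$ is odd. Thus $\Psi$ maps $\mathcal K$ into itself.

For fixed $k$, the map $\phi\mapsto p$ is continuous into $L^{6/5}$, by the exponential bound above and Vitali's theorem. The operator (5.1) is bounded from $L^{6/5}$ to $W^{1,6/5}$, which embeds compactly into the continuous functions. Schauder's theorem gives a fixed point of $\Psi$, and this is (i). Assertion (iii) follows from $\phi=O(1/k)$, (5.3), and (5.4). ∎

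### 5.2. The counterexample.

THEOREM 5.2. *Let $\mathcal F>\mathcal F_c$ and $M>0$. Suppose that $Ll_1<C_0$ and that $\Sigma$ is the top face of $\hat\Omega$. There are $\beta_0>0$, loads $f\in L^2(\hat\Omega)^3$ and $P\in\bigcap_{q<2}L^q(\partial\hat\Omega)^3$, and $u_d\in L^2(\hat\Omega)^3$ with the following property. The designs $\alpha_\beta$, $0\le\beta\le\beta_0$, belong to $U_L$, and for every $U_{ad}$ containing them the functional*

$$J(\alpha,u)=\|\alpha-\alpha_0\|^2_{L^2(\mathcal R)}+\|u-u_d\|^2_{L^2(\Omega(\alpha))}$$

*is positive on $\mathcal G$ and has infimum zero on $\mathcal G_M$. Consequently, $(\mathbb P(\mathcal G'))$ has no solution whenever $\mathcal G_M\subset\mathcal G'\subset\mathcal G$.*

*Proof. Step 1: the limit field.* The map $\xi\mapsto\mathsf C(\xi\otimes n)n$ is invertible, so we may define $\xi$ by

$$-\mathsf C(\xi\otimes n-e_3\otimes e_3)n=\bar T .$$

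By reflection symmetry, $\xi_2=0$. With $d_0=M/2$ and the cutoff $\vartheta$ from section 3, put

$$u^0=\vartheta(x_3)\big(3C_2d_0\,e_1+d_0e_3+(n\cdot x)\xi-x_3e_3\big).$$

Let $f^0$ and $P^0$ be the bounded body force and traction of $u^0$ in $\hat\Omega$. On $\Gamma_c(\alpha_\beta)$ the traction of $u^0$ is $\bar T$, and $\hat u^0+\alpha_\beta e_3$ is a constant vector $(\bar u,0,d)$. Choose $\beta_0$ so small that, for $0\le\beta\le\beta_0$,

$$\alpha_\beta\in U_L,\qquad 0<d\le3M/4,\qquad\bar u\ge2C_2d.$$

*Step 2: states with nearby loads.* Fix $\beta\in(0,\beta_0]$. Apply Lemma 5.1 with these $\bar u,d$ and with large $k\in(2\pi/l_2)\mathbb N$. With $z=n\cdot(x-\beta e_3)$, define on $\Omega(\alpha_\beta)$

$$v^k=\vartheta(x_3)\big(k^{-1}W(kx_2+\pi,kz)+c_ke_3+z\xi_k\big),$$

where $c_k=-d-W_*/k$ and $-\mathsf C(\xi_k\otimes n)n=\langle T\rangle-\bar T$. Both $c_k$ and $\xi_k$ are $O(1/k)$.

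The field $u^0+v^k$ has contact traction $T(kx_2+\pi)$ and gap $(W_3-W_*)/k\in[0,M]$. By Lemma 5.1 it satisfies (2.2) with $\varepsilon=0$.

Let $f^k$ and $P^k$ be the body force and lateral traction of $v^k$, extended by zero below $\Gamma_c(\alpha_\beta)$. We claim that

$$v^k\to0\ \text{ and }\ f^k\to0\ \text{ in }L^2,\qquad P^k\to0\ \text{ in }L^q\text{ for every }q<2.\tag{5.5}$$

The $m$th Fourier mode of $W(y,z)$ is bounded by $C|m|^{-1}(1+|m|z)e^{-|m|z}$, because $\|T\|_{L^1}\le C$. Thus $\int|W|^2\le C$ over a period strip, and $|W|+|\nabla W|\le Ce^{-z/2}$ for $z\ge1$. This gives the first two limits, since $f^k$ is supported where $\vartheta'\ne0$.

The same pointwise bound holds on the whole line $y=\pi$, which stays away from the support of $T$. By the choice of $k$, this controls $P^k$ on the faces $x_2=0$ and $x_2=l_2$.

The energy of $W$ over a period strip equals $\int T\cdot W\,dy=O(k)$. By Korn's inequality, applied to each mode, and by rescaling, $\nabla v^k$ is bounded in $L^2$ on the faces $x_1=0$ and $x_1=l_1$. It also tends to zero a.e. on them. This proves (5.5).

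*Step 3: confining the additional loads.* Let $\beta_j=2^{-j}\beta_0$, $j\ge1$. Choose smooth functions $\eta_j$ of $n\cdot x$, supported in pairwise disjoint closed slabs $S_j\subset\{n\cdot x>0\}$. We require $\eta_j=1$ in an open slab $S_j'$ containing $\Gamma_c(\alpha_{\beta_j})$.

Fix $j$ and use Step 2 with $\beta=\beta_j$. Let $\mathcal L^k$ be the load functional with densities $f^k,P^k$, and let $w^k\in V(\alpha_0)$ solve

$$a_{\alpha_0}(w^k,\varphi)=\mathcal L^k(\varphi)\qquad\forall\varphi\in V(\alpha_0).$$

By (5.5), $w^k\to0$ in $H^1$. Consider the functional

$$\tilde{\mathcal L}^k(\varphi):=a_{\alpha_0}(\eta_jw^k,\varphi)=\mathcal L^k(\eta_j\varphi)+\int_{\Omega(\alpha_0)}\big(\mathsf C(w^k\otimes\nabla\eta_j):\nabla\varphi-\sigma(w^k):(\varphi\otimes\nabla\eta_j)\big).$$

Integration by parts shows that it is given by a body force $\tilde f^k$ and a lateral traction $\tilde P^k$. These are supported in $S_j$ and coincide with $f^k,P^k$ in $S_j'$. They tend to zero in $L^2$ and in every $L^q$ with $q<2$, respectively.

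Choose $k=k(j)$ so large that the norms

$$\|v^k\|_{L^2},\quad\|w^k\|_{H^1},\quad\|\eta_jw^k\|_{H^1},\quad\|\tilde f^k\|_{L^2},\quad\|\tilde P^k\|_{L^{2-1/(j+1)}}$$

are all at most $2^{-j}$. From now on we label these objects with the subscript $j$. Define

$$f=f^0+\sum_j\tilde f_j,\qquad P=P^0+\sum_j\tilde P_j,\qquad u_d=u^0+\sum_j\eta_jw_j ,$$

where the series are extended by zero below $\Gamma_c(\alpha_0)$. These data have the required integrability.

*Step 4: a minimizing sequence.* On $\Omega(\alpha_{\beta_j})$ put

$$u_j=u^0+v_j-(1-\eta_j)w_j+\sum_{i<j}\eta_iw_i .$$

Near the contact surface, $u_j=u^0+v_j$, so (2.2) holds.

To check (2.1), take $\varphi\in\mathcal D(\alpha_{\beta_j})$. Without changing it in $\Omega(\alpha_{\beta_j})$, we may assume that it vanishes below $S_j'$. Then

$$a_{\alpha_{\beta_j}}((1-\eta_j)w_j,\varphi)=a_{\alpha_0}((1-\eta_j)w_j,\varphi)=\mathcal L_j(\varphi)-\tilde{\mathcal L}_j(\varphi),$$

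and $a_{\alpha_{\beta_j}}(\eta_iw_i,\varphi)=\tilde{\mathcal L}_i(\varphi)$ for $i<j$. The load $\mathcal L_j$ of $v_j$ cancels. Apart from the contact traction, $u_j$ therefore balances the load $(f^0,P^0)$ together with $\sum_{i\le j}\tilde{\mathcal L}_i$.

This total load equals $\mathcal L_{\alpha_{\beta_j}}(\varphi)$. Indeed, the slabs $S_i$ with $i>j$ lie below the body, and the densities of $\tilde{\mathcal L}_j$ vanish in the part of $S_j'$ below the body. Hence $(\alpha_{\beta_j},u_j)\in\mathcal G_M$. Since $u_j-u_d=v_j-w_j$ in $\Omega(\alpha_{\beta_j})$, we have $J(\alpha_{\beta_j},u_j)\to0$.

Finally, $J$ vanishes only at $(\alpha_0,u_d)$. The series defining $u_d$ converges in $H^1(\Omega(\alpha_0))$, and each of its terms vanishes near $\Gamma_c(\alpha_0)$. So the gap of $u_d$ is $d_0>0$ everywhere. On the other hand,

$$a_{\alpha_0}(u_d,\varphi)=\mathcal L_{\alpha_0}(\varphi)+\int_{\Gamma_c(\alpha_0)}\bar T\cdot\varphi ,$$

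so its pressure is a positive constant. This contradicts (2.2), and $(\alpha_0,u_d)\notin\mathcal G$. ∎

*Remark 5.3.* The family $\{\alpha_\beta\}$ is compact in $C^1(\bar{\mathcal R})$, so $\mathcal F_c$ cannot be replaced by a larger number in Corollary 4.5. Theorem 5.2 also applies to $U_{ad}=U_L$. For the full Lipschitz class, the threshold for Theorem 4.4(i) is thus of exact order $1/L$ as $L\to0$.

*Remark 5.4.* The following questions are not settled here.

- The case $\mathcal F=\mathcal F_c$ is not covered.
- For $\mathcal F_+\le\mathcal F<\mathcal F_c$ we do not know whether there are states outside $\mathcal G_*$. Any such state has a gap which is not locally bounded.
- The existence results cover the $L^2$ tractions of [3], but the traction in Theorem 5.2 is only shown to belong to $L^q$ for $q<2$.
- Theorem 5.2 concerns optimal shapes. It does not assert that some design has no state.
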